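# Exact Minimax Risk under the Spectral Norm for Gaussian Bandable Covariance Matrices with Decay Exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

For covariance matrices with entries bounded by $M|i-j|^{-\beta}$ and eigenvalues bounded by $\nu$, the minimax rate under the spectral norm is known. A rate determines neither the band width nor the attainable accuracy. We study the leading constant for Gaussian data, when the optimal band width is of larger order than $\log p$ and of smaller order than $p$. We determine the constant exactly for $\beta=3/2$ and for a short interval of exponents above $3/2$. At $\beta=3/2$ the root mean squared minimax risk is asymptotic to $(1+2/\pi)(27M^2\nu^2/n)^{1/4}$. It is attained at the band width where a planted sign pattern first becomes visible in the spectrum. The estimator, which uses $\beta$, $M$ and $\nu$, transforms all eigenvalues of a tapered sample covariance, including those in the noise bulk. For every $\beta>1$ we give explicit upper and lower bounds, which differ by less than 6% for $1.1\le\beta\le2$.

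*Key Words and Phrases:* Band width; Eigenvalue shrinkage; Exact minimax constant; Spectral norm; Tapering estimator.

## 1 Introduction

Banding (Bickel and Levina, 2008) and tapering (Cai, Zhang and Zhou, 2010) are the standard ways to estimate a large covariance matrix whose entries decay away from the diagonal. Both need a band width. Under the Frobenius norm the risk is a sum over entries, so it can be computed and estimated. Yi and Zou (2013), Qiu and Chen (2015) and Li and Zou (2016) used this to locate the best band width. Qiu and Chen (2015) also remarked that a minimax rate is too insensitive to separate estimators whose actual errors are quite different.

Under the spectral norm the theory has concentrated on rates. Cai et al. (2010) found the minimax rate, and Xiao and Bunea (2014) showed that banding attains it. Cai and Yuan (2012) attained it adaptively by block thresholding. Sun, Chen and Qiu (2026) and Huang, Ing and Tsay (2026) gave adaptive band width selectors. These results leave a constant factor open in both the band width and the risk. Exact constants are classical in function estimation (Pinsker, 1980; Korostelev, 1993; Donoho, 1994). To our knowledge none is available for a polynomially bandable class under the spectral norm when the bias and variance trade-off determines the rate.

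This paper obtains such a constant for Gaussian data at the decay exponent $\beta=3/2$, and on a short interval above it. The value $3/2$ is the polynomial decay used in the simulations of Qiu and Chen (2015), and a standard benchmark elsewhere. The lower bound holds for all $\beta>1$. It contains the factor $1/2+1/\pi$, in which $2/\pi$ is the Hellinger affinity between the spectral measures of a critical positive spike and a critical negative spike.

The shape of our taper comes from optimal recovery, as in Donoho (1994). The closest work on eigenvalue shrinkage is Donoho, Gavish and Johnstone (2018) and Donoho and Feldman (2022). They treat finitely many spikes and optimize over rules that collapse the noise bulk. Our estimator instead uses the bulk to recover part of a signal that produces no outlying eigenvalue. The main difficulty in the upper bound is that visible and invisible signals can occur together, with different signs at different locations. The lower bound uses a version of the covariance formula for the Sherrington–Kirkpatrick model of El Alaoui and Gaitonde (2022) and Brennecke, Schertzer, Xu and Yau (2022). We prove the weaker form that we need for a banded Wishart model.

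Section 2 gives the covariance class and the assumptions. Section 3 defines the critical band width and states the results. Section 4 studies spectral transforms, and Section 5 constructs the estimator. Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2 Bandable Class and Assumptions

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $|\cdot|$ for the Euclidean norm, $\circ$ for the Hadamard product and $\preceq$ for the semidefinite order. In matrix expressions a scalar stands for that multiple of the identity. Constants $c$ and $C$ may change between occurrences.

For fixed $\beta>1$ and $M,\nu>0$, let
$$\mathfrak F=\{\Sigma_{p\times p}:\ 0\preceq\Sigma\preceq\nu,\ \ |\sigma_{ij}|\le M|i-j|^{-\beta}\text{ for }i\ne j\}.\tag{2.1}$$
This is the entrywise class of Cai et al. (2010), with $\beta=\alpha+1$ in their notation. The minimax risk is
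$$\mathcal R_n=\inf_{\hat\Sigma}\sup_{\Sigma\in\mathfrak F}\big(\mathrm E\|\hat\Sigma-\Sigma\|^2\big)^{1/2},$$
where the infimum is over all estimators.

**Assumption 1.** *As $n\to\infty$, $p/n^{1/(2\beta-1)}\to\infty$ and $\log p=o(n^{1/(2\beta-1)})$.*

**Assumption 2.** *$X_1,\dots,X_n$ are independent $N(\mu,\Sigma)$ vectors, with $\mu$ known or unknown.*

The squared minimax rate of Cai et al. (2010) is $\min\{n^{-(2\beta-2)/(2\beta-1)}+n^{-1}\log p,\ p/n\}$. Assumption 1 is the regime in which the first term alone determines this rate. It allows $p$ to grow as any power $n^s$ with $s\ge1$.

## 3 Critical Band Width and Minimax Risk

Put
$$w(x)=\min(1,|x|^{-\beta}),\qquad a=\frac{2\beta-1}{4\beta},\qquad b=\frac1{2\beta-2}.$$
Then $a\int w^2=1$ and $a\int w=1+b$. Define the *critical band width* and the associated noise level by
$$k_n=\Big(\frac{M^2n}{a\nu^2}\Big)^{1/(2\beta-1)},\qquad \tau_n=\nu\Big(\frac{k_n}{an}\Big)^{1/2}=\frac{Mk_n^{1-\beta}}a.\tag{3.1}$$

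The Frobenius band width of Qiu and Chen (2015) is the lag at which one squared entry falls to order $1/n$. In contrast, $k_n$ is the lag at which the flattened envelope $M\max(|j|,k_n)^{-\beta}$ has total squared sum asymptotic to $\nu^2/n$. If this envelope is multiplied by signs $\xi_i\xi_j$, the tapered signal sits at the transition of Baik, Ben Arous and Péché (2005).

Let
$$r=\Big(\frac12+\frac1\pi\Big)(1+b),\qquad \bar r=\begin{cases}b+2/(2+b),&b\le2,\\ b+1/b,&b>2.\end{cases}$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\beta>1$, $\liminf_n\mathcal R_n/\tau_n\ge r$.*

**Theorem 2.** *Under Assumptions 1 and 2, for every $\beta>1$, $\limsup_n\mathcal R_n/\tau_n\le\bar r$.*

The ratio $\bar r/r$ is below $1.02$ for $7/6\le\beta\le3/2$, below $1.06$ for $1.1\le\beta\le2$, and below $1.23$ for every $\beta$. Our main result closes the gap.

**Theorem 3.** *There is $\beta_0>3/2$ such that, under Assumptions 1 and 2, for every $\beta\in[3/2,\beta_0]$ and all $M,\nu>0$,*
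$$\mathcal R_n=\Big(\frac12+\frac1\pi\Big)\frac{2\beta-1}{2\beta-2}\,\tau_n\{1+o(1)\}.$$
*In particular, for $\beta=3/2$,*
$$k_n=\frac M\nu\sqrt{3n}\qquad\text{and}\qquad\mathcal R_n=\Big(1+\frac2\pi\Big)\Big(\frac{27M^2\nu^2}n\Big)^{1/4}\{1+o(1)\}.$$

The upper bounds are approached arbitrarily closely by the estimators of Section 5. These use the taper $w(|i-j|/k)$ with $k/k_n\to1$.

## 4 Spectral Transforms

After a pilot estimate is subtracted, a window of the tapered sample covariance behaves like a signal of bounded Frobenius norm plus Wigner-type noise. Each eigenvalue $t$ of the signal is then described by the following model.

Let $J$ act on $\ell^2(\{0,1,\dots\})$, with ones next to the diagonal and zeros elsewhere. Let $e$ be the first basis vector and $J_t=J+tee'$. With $\mu_0$ the semicircle law on $[-2,2]$, the spectral measure of $J_t$ at $e$ is
$$\mu_t(dy)=\frac{\mu_0(dy)}{1+t^2-ty}+(1-t^{-2})_+\,\delta_{t+1/t}(dy).$$
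Thus $J_t$ is multiplication by $y$ on $L^2(\mu_t)$, and $e$ is the constant function.

A *transform* is a continuous $f$ for which $f(y)-y$ has finite limits at $\pm\infty$. We say that $f$ *tolerates $(G_+,G_-)$ at level $\rho$ at $t$* if, for both signs,
$$\rho\pm\{f(J_t)-tee'\}\succeq G_\pm ee'.\tag{4.1}$$
The error then stays within $\rho$ after a bias between $-G_-$ and $G_+$ is added to the signal.

For $|f|\le\rho$ on $[-2,2]$ and $|s|\le1$, define
$$\alpha_\pm(s)=\Big(\int\frac{d\mu_{\pm s}}{\rho\pm f}\Big)^{-1},\qquad \mathcal T_\pm(s)=(1-s^2)\Big\{G_\pm+\frac{(1+G_\pm s)^2}{\alpha_\pm(s)-s-G_\pm s^2}\Big\}.$$

**Lemma 1.** *Let $f$ and $\alpha_\pm$ be continuous on $[-2,2]$ and $[-1,1]$ respectively.*

*(i) If $\alpha_\pm(s)\ge s+G_\pm$ on $[-1,1]$, then (4.1) holds for $|t|\le1$.*

*(ii) If $\alpha_\pm(s)>s+G_\pm s^2$ and $\mathcal T_+(s)+\mathcal T_-(-s)\le2\rho$ on $[-1,1]$, then $f$ extends to a transform satisfying (4.1) for $|t|>1$.*

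**Lemma 2.** *(i) For $\beta>1$ and $0<G<b$, some transform $f_*$ tolerates $(G,G)$ at level $\bar r$ for all $t$.*

*The following hold for all $\beta\ge3/2$ sufficiently close to $3/2$.*

*(ii) The function*
$$f_0(y)=\frac{ry}{2+\sqrt{4-y^2}},\qquad|y|\le2,$$
*extends to a transform which, at level $r$, tolerates $(b,b)$ for $|t|\le1$ and $(15b/16,15b/16)$ for $|t|>1$.*

*(iii) Some transform $f_+$ tolerates $(1.33b,0.44b)$ at level $r$ for all $t$. Hence $f_-(y)=-f_+(-y)$ tolerates the reversed pair.*

To pass to matrices, fix an integer $L$, let $d=Lk$ with $k\to\infty$, and use the cyclic distance $x_{ij}=\min(|i-j|,d-|i-j|)/k$. An event holds *overwhelmingly* if its probability is at least $1-Ce^{-cd}$.

A *band noise matrix* is a symmetric $d\times d$ matrix of centered Gaussian entries, independent up to symmetry, whose variances are $O(1/d)$ and form a circulant matrix with row sums tending to one.

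**Lemma 3.** *Let $W$ be a band noise matrix and $P$ a nonrandom projection of rank $O(\sqrt d)$. Let $\Delta$ be nonrandom and symmetric, with $\|\Delta\|=O(1)$ and $\|\Delta-P\Delta P\|\to0$. For each $\epsilon>0$ the following hold overwhelmingly, uniformly in $P$ and $\Delta$.*

*(i) $\|W\|\le2+\epsilon$.*

*(ii) For a given continuous $g$, $\|Pg(\Delta+W)P-P\bar g(\Delta)P\|\le\epsilon$, where $\bar g(t)=\int g\,d\mu_t$.*

*(iii) If $f$ satisfies (4.1) for all $t$ with continuous $G_\pm(t)$, then $\rho+\epsilon\pm\{f(\Delta+W)-\Delta\}\succeq PG_\pm(\Delta)P$.*

*(iv) Let $S$ be the second moment matrix of $n_1$ independent $N(0,\Gamma)$ vectors in $\mathbb R^d$, with $d=o(n_1)$ and $\|\Gamma-I\|\to0$. Let $v$ be Lipschitz. Then $S$ can be coupled with a Gaussian orthogonal ensemble matrix $\mathsf G$, of off-diagonal variance one, so that*
$$\|(v(x_{ij}))\circ\{\sqrt{n_1}(S-\Gamma)-\mathsf G\}\|\le\epsilon\sqrt d.$$

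## 5 Construction of the Estimator

### Estimation on one window

For a fixed $\kappa\in(0,1/3)$, consider symmetric signals with
$$|D_{ij}|\le ak^{-1}\max(\kappa,x_{ij})^{-\beta}.\tag{5.1}$$
Write $\Delta=(w(x_{ij}))\circ D$ and $B=D-\Delta$. Then $|B_{ij}|\le bK(x_{ij})/k$, where
$$K(x)=(a/b)|x|^{-\beta}(1-|x|^{-\beta})_+$$
is a probability density.

We observe independent matrices
$$Y=\Delta+W+N,\qquad B_l=B+\Xi_l+N_l\quad(l=1,\dots,\ell).\tag{5.2}$$
Here $W$ is a band noise matrix, and each $\Xi_l$ is symmetric with independent centered Gaussian entries of variance $O(1/d)$. The perturbations may be random. Overwhelmingly, $\|N\|\le\eta$ and each $\|N_l\|$ is below any fixed positive number.

For Theorem 2 we use $\hat D=f_*(Y)$. For Theorem 3 the natural choice is $f_0(Y)$, but its tolerance falls short on eigenvalues $|t|>1$. The remedy is to learn where such eigenvalues interact with a nearly extremal bias, and to mix in $f_+$ or $f_-$ there. This is safe because a nearly extremal bias of one sign leaves little room at the same location for the other sign. The next two lemmas make this precise.

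**Lemma 4.** *The following hold for all $\beta\ge3/2$ sufficiently close to $3/2$.*

*(i) $K$ has an even majorant, convex and decreasing on $[0,\infty)$, with integral below $1.273$.*

*(ii) For each $v\ge0$ there is $\phi_v\ge0$ with $\int\phi_v\ge0.85$ and $\phi_v(y)\le\min\{2.5K(y),\,(1+v/8)^\beta K(y-v)\}$.*

*(iii) $a\int_0^\infty w(x)x^{-\beta}\{(1+x/8)^{\beta/2}-1\}^2dx<0.0174\,b$.*

Fix $\beta_0>3/2$ so that Lemmas 2 and 4 hold on $[3/2,\beta_0]$.

Divide the window into $m$ equal cells of consecutive sites, with $k$ a multiple of $m$. Let $E_1,\dots,E_m$ be their coordinate projections. Let $\bar x_{ij}$ be the cyclic distance, divided by $k$, between the centers of the cells containing $i$ and $j$. The *moments* of a pair $(H,Z)$ are the numbers $\mathrm{tr}(Z\omega)$, where $\omega$ is a word in $H,E_1,\dots,E_m$.

**Lemma 5.** *Let $\beta\in[3/2,\beta_0]$ and $\epsilon_1,C_1>0$. Take $L$ large and then $m$ large. There are $\ell$, $\eta_1>0$ and a rule with the following property for all large $k$.*

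*Let $H$ be symmetric with $|H_{ij}|\le K(x_{ij})/k$, and let $0\preceq Z\preceq I$ with $\mathrm{tr}Z\le C_1$. Given the moments of length at most $\ell$ to accuracy $\eta_1$, the rule returns a diagonal matrix $0\preceq\Phi\preceq I$, constant on cells, such that*

*(a) $\Phi_i\le(1+\bar x_{ij}/8)^\beta\Phi_j$ for all $i,j$;*

*(b) $I+H\succeq\Phi/5-\epsilon_1$;*

*(c) the spectral projection $\Pi$ of $H-\Phi/6$ on $[5/6+\epsilon_1,\infty)$ satisfies $\sum_c\|Z^{1/2}E_c\Pi\|\le\epsilon_1$.*

Let $Z=\psi(Y)$, where $\psi:\mathbb R\to[0,1]$ is continuous, vanishes on a neighborhood of $[-2,2]$, and equals one outside a slightly larger neighborhood. Estimate each moment of $(\pm B/b,Z)$ by substituting a different $\pm B_l/b$ for each occurrence of $\pm B/b$. Let $\Phi_\pm$ be the two outputs of the rule, and set
$$\chi_\pm=(0.21\Phi_\pm)^{1/2},\qquad\chi_0=(I-\chi_+^2-\chi_-^2)^{1/2},\qquad\hat D=\sum_{l\in\{0,+,-\}}\chi_lf_l(Y)\chi_l.\tag{5.3}$$

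**Proposition 1.** *For each $\epsilon>0$ there is $\eta>0$, depending only on $\epsilon$ and $\beta$, with the following property. For every $\kappa$ and all large $L$, the remaining parameters can be chosen so that, overwhelmingly and uniformly over (5.1),*

*(i) $\|f_*(Y)-D\|\le\bar r+\epsilon$ if $\beta>1$;*

*(ii) the estimator (5.3) satisfies $\|\hat D-D\|\le r+\epsilon$ if $\beta\in[3/2,\beta_0]$.*

### Estimation of the whole matrix

By an orthogonal transformation of the sample we may assume $\mu=0$, at the cost of one observation. Let $k$ be the least multiple of $m$ that is at least $k_n$, and let $\tau=\nu\{k/(an)\}^{1/2}$. Pad the observations with zeros outside $\{1,\dots,p\}$.

1. From a fraction $\delta$ of the sample, compute the tapering estimator $\hat\Sigma_0$ of Cai et al. (2010), with weights one up to lag $h=\lceil\kappa k\rceil$ and zero from lag $2h$.
2. Let $\nu_1=\nu+\tau^{1/2}$. Add independent $N(0,\nu_1-\hat\Sigma_0)$ noise to every remaining observation. Return the zero matrix if this covariance is not positive semidefinite.
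3. Split another fraction $\delta$ into $\ell$ equal groups, and call the rest the main group. For a window of $d$ consecutive coordinates, form $(S-\nu_1)/\tau$ in each group, where $S$ is the second moment matrix. Multiply entrywise by $w(x_{ij})$ in the main group to get $Y$, and by $1-w(x_{ij})$ in the other groups to get the $B_l$. Compute $\hat D$.
4. For each of the $d$ partitions of the coordinates into consecutive windows, form the block diagonal matrix of window estimates. Let $\bar D$ be their average. Return the $p\times p$ part of $\hat\Sigma_0+\tau\bar D$, replaced by zero if its norm exceeds $2\nu$.

The averaging in the last step is the device of Cai et al. (2010). The added noise can be removed by taking the conditional expectation given the data, which does not increase the risk.

## 6 Discussion

Theorem 3 shows that the spectral norm problem has an explicit band width constant, determined by a detection threshold, at which the minimax risk is attained.

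The equality is proved only on $[3/2,\beta_0]$. We have not computed $\beta_0$, and the margins in Lemmas 2 and 4 are small. We do not claim that $r$ is the correct constant elsewhere, where Theorems 1 and 2 are the best bounds we have.

The estimators use $\beta$, $M$ and $\nu$. The rule of Lemma 5 comes from a compactness argument and is not a practical algorithm, whereas the estimator behind Theorem 2 is explicit. Adaptation, non-Gaussian data and the exact constant for the larger row-sum class of Bickel and Levina (2008) are not addressed here.

## Appendix

**Proof of Lemma 1.** By the Cauchy–Schwarz inequality,
$$\int(\rho+f)x^2d\mu_s\ge\alpha_+(s)\Big(\int x\,d\mu_s\Big)^2\quad\text{for }|s|\le1.$$
This and its reflection give (i).

For $|t|>1$ put $s=1/t$, so that $\mu_t=s^2\mu_s+(1-s^2)\delta_{t+s}$. Let $z=x(t+s)$ and $u=\int x\,d\mu_s$. The inequality (4.1) with the plus sign follows from
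$$(1-s^2)\{\rho+f(t+s)\}z^2+s^2\alpha_+(s)u^2\ge(t+G_+)\{(1-s^2)z+s^2u\}^2 .$$
Minimizing over $u$ turns this into $\rho+f(t+s)\ge t-s+\mathcal T_+(s)$. By reflection, both inequalities hold if
$$f(t+s)-(t-s)\in[\mathcal T_+(s)-\rho,\ \rho-\mathcal T_-(-s)].$$
This interval is nonempty, depends continuously on $s$, and equals $[-\rho,\rho]$ at $s=\pm1$. Choosing its point nearest to $f(2\,\mathrm{sgn}\,t)$ defines a transform. □

**Proof of Lemma 2.** Suppose first that $\rho\pm f(y)=\gamma_\pm+c^2/\gamma_\pm\pm cy$ on $[-2,2]$, with $0<c\le1$ and $\gamma_\pm>c$. The Schur complement of $\rho\pm f(J_{\pm s})$ at $e$ gives $\alpha_\pm(s)=\gamma_\pm+cs$. Dropping subscripts and taking $G=\gamma+c-1$, we have $\alpha(s)\ge s+G$ and, for $|s|<1$,
$$\mathcal T(s)=(1+s)\Big\{1+c+\frac{(G-c)^2}{\gamma+Gs}\Big\},\tag{A.1}$$
which is concave. In general $\mathcal T$ is nondecreasing in $G$. So if (A.1) satisfies the bound in Lemma 1(ii), both parts of that lemma apply to every smaller positive $G$.

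For (i), take $c=\min(1,b/2)$ and $\gamma_\pm=1+b-c$. Then $\rho=\mathcal T(0)=\bar r$, and concavity gives the bound.

For (iii), take $f(y)=y/3+19/45$ and $\rho=49/30$. Then $\gamma_+=2$ and $\gamma_-=10/9$, and the values of $G$ in (A.1) are $4/3$ and $4/9$. We obtain
$$\mathcal T_+(s)+\mathcal T_-(-s)=\frac83+\frac{1+s}{2+4s/3}+\frac{1-s}{90-36s}\le\frac83+\frac35-0.06(1-s)+\frac{1-s}{54}\le2\rho .$$
Since $49/30<1+2/\pi$ and $b\le1$, (iii) follows.

For (ii), note that $2r/\{r+f_0(y)\}=1+\{(2-y)/(2+y)\}^{1/2}$. Integration gives $\alpha_\pm=\alpha$, where
$$\alpha(s)=\frac{1+b}{1+\theta_0(1-s)\{1-s(1-s)\Lambda(s)\}},\qquad\theta_0=\frac2{\pi+2}<0.39,\qquad\Lambda(s)=\sum_{j\ge0}\frac{s^{2j}}{2j+3}.$$
We have $1/3\le\Lambda(s)\le1/\{3(1-s^2)\}$. Hence $\theta_0(1+s)\{1-s(1-s)\Lambda(s)\}\le1$, which gives
$$\alpha(s)\ge(1+b)(1+s)/2\ge s+b\quad\text{for }b\le1.$$
This settles $|t|\le1$.

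For $|t|>1$ it suffices, by continuity in $b$, to prove $\mathcal T(s)+\mathcal T(-s)<2r$ on $[0,1]$ for $b=1$ and $G=15/16$. Let $\gamma=23/16$. The bounds on $\Lambda$ give
$$\alpha(s)\ge\frac2{1.39-0.52s+0.26s^2-0.13s^3}\ge\gamma+\frac s2,\qquad\alpha(-s)\ge\frac{2(1-s)}{1.39-0.87s-0.26s^2}\ge\gamma(1-s).$$
For the second inequality, the product of $\gamma+s/2$ and the cubic equals
$$1.998125+s\{0.004375-0.056875(1-s)^2-0.065s^3\},$$
which is below $2$.

Let $\mathcal T^\circ$ be (A.1) with $c=1/2$. Then $\mathcal T(s)\le\mathcal T^\circ(s)$, and
$$\mathcal T^\circ(s)+\mathcal T^\circ(-s)=3+\frac{49}{128}\,\frac{\gamma-Gs^2}{\gamma^2-G^2s^2}\le3.26631-0.06s^2 .$$
The rational bound on $\alpha(-s)$ gives
$$\gamma-\frac s2-\alpha(-s)\le\frac{s(0.055+0.062s+0.13s^2)}{1.39(1-Gs)} .$$
The denominator in $\mathcal T^\circ(-s)$ is $(1+s)(\gamma-Gs)$, and the one in $\mathcal T(-s)$ is at least $(1-s)(\gamma+s)$. Therefore
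$$\mathcal T(-s)-\mathcal T^\circ(-s)\le\frac{s(1-Gs)(0.055+0.062s+0.13s^2)}{1.39(\gamma-Gs)(\gamma+s)}\le\frac{0.065s}{1.39\times1.2}\le0.039s .$$
Thus $\mathcal T(s)+\mathcal T(-s)\le3.2727<2+4/\pi$. □

**Proof of Lemma 3.** We use one fact repeatedly. A continuous function with finite limits at $\pm\infty$ is a uniform limit of smooth functions with compactly supported derivative. By Fourier inversion the latter are Lipschitz in the spectral norm. So such functions, and all transforms, are uniformly continuous on symmetric matrices, uniformly in the dimension.

Theorem 1.1 of Bandeira and van Handel (2016) states that, for $0<\epsilon\le1/2$,
$$\mathrm E\|W\|\le(1+\epsilon)\big[2\sigma+6\sigma_*\{\log d/\log(1+\epsilon)\}^{1/2}\big].$$
Here $\sigma^2$ is the largest row sum of the variances and $\sigma_*^2$ is the largest variance. Gaussian concentration then gives (i).

Let $U_j$ be the orthonormal polynomials of $\mu_0$. Let $\tilde U_j$ be smooth, compactly supported and equal to $U_j$ on $[-3,3]$. The law of $W$ is invariant under cyclic shifts and under conjugation by diagonal sign matrices, so $\mathrm E\tilde U_j(W)$ is a scalar. By Wick's formula the moments of the spectral distribution of $W$ tend to those of $\mu_0$. Hence this scalar tends to zero for $j\ge1$. Gaussian concentration and a net of size $9^{\mathrm{rank}P}$ show that, overwhelmingly, $\|PU_j(W)P\|$ is below any fixed positive number.

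It remains to show that (ii) and (iii) hold deterministically once $\|W\|-2$, $\|\Delta-P\Delta P\|$ and finitely many of these norms are small enough. Suppose not, and take the Hilbert space ultraproduct of a sequence of counterexamples. The limit operators satisfy
$$\|W\|\le2,\qquad\Delta=P\Delta P,\qquad PU_j(W)P=0\quad(j\ge1).$$
It follows that $PU_i(W)U_j(W)P=\delta_{ij}P$. So the closed span of the spaces $U_j(W)\,\mathrm{ran}P$ is $\mathrm{ran}P\otimes\ell^2$, and on it $\Delta+W=I\otimes J+\Delta\otimes ee'$.

On this span, (ii) and (iii) hold with $\epsilon=0$ by the spectral theorem for $\Delta$. On its orthogonal complement $P=\Delta=0$, and $|f(W)|\preceq\rho$ because (4.1) forces $|f|\le\rho$ on the essential spectrum $[-2,2]$. This is a contradiction.

For (iv), we may take $\Gamma=I$. Both $\sqrt{n_1/d}\,(S-I)$ and $\mathsf G/\sqrt d$ are orthogonally invariant, so we can give them the same eigenvectors. Their spectral distributions tend to $\mu_0$ (Bai and Yin, 1988), and their norms are at most $2+o_P(1)$ (Davidson and Szarek, 2001). Thus their ordered eigenvalues converge uniformly to the quantiles of $\mu_0$. Gaussian concentration of each singular value or eigenvalue makes this hold overwhelmingly. Finally, a Lipschitz function on the circle has a summable Fourier series, so Hadamard multiplication by $(v(x_{ij}))$ is bounded in the spectral norm. □

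**Proof of Lemma 4.** The bounds below are continuous in $\beta$, so it is enough to check them strictly at $\beta=3/2$, where $a/b=1/3$.

(i) On $[1,\infty)$, $K$ is concave up to $x_1=(16/5)^{2/3}$ and convex afterwards. Replace it on $[0,x_1]$ by its tangent at $x_1$. The resulting even majorant has integral $75x_1/128<1.2727$.

(ii) Put $\lambda=1+v/8$, and note that $K$ decreases on $[1.6,\infty)$.

For $v\le6$, take $\phi_v(y)=\lambda^\beta\min\{K(y),K(y-v)\}$. Here $\lambda^\beta\le1.75^\beta<2.5$, and
$$\int\phi_v\ge2\lambda^\beta\int_{v+1.6}^\infty K\ge\frac76\Big(\frac{\lambda^3}{v+1.6}\Big)^{1/2}\ge\frac76\sqrt{0.54}>0.857 .$$

For $v>6$, take
$$\phi_v(y)=0.95(a/b)\,8^{-\beta}\min\{1,14/(|y|+6)\}^\beta$$
on $\{|y|\ge1.6,\ |y-v|\ge1.6\}$, and zero elsewhere. On that set $K(y-v)\ge K(|y|+v)$. Also $K(x)\ge0.95(a/b)x^{-\beta}$ for $x\ge7.6$, and
$$\frac{\lambda}{|y|+v}\ge\frac18\min\Big\{1,\frac{14}{|y|+6}\Big\}.$$
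These facts give both upper bounds on $\phi_v$. Its integral is at least $0.95(a/b)8^{-\beta}\{9.6+28/(\beta-1)\}>0.91$.

(iii) Bound $(1+x/8)^{3/4}-1$ by $3x/32$ for $x\le25$ and by $(x/8)^{3/4}$ for $x>25$. The left side is then at most
$$\tfrac13\big\{\tfrac9{1024}(\tfrac23+\log25)+\tfrac25\,8^{-3/2}\big\}<0.0173.\qquad\square$$

**Proof of Lemma 5.** Write $K_{ij}=K(x_{ij})/k$. The row sums of this matrix are at most one for large $k$. Let $o_*(1)$ denote a term tending to zero as $k\to\infty$, then $m\to\infty$, then $L\to\infty$.

We first consider a sequence $(H,Z)$ whose moments all converge, and construct $\Phi$ from the limits alone.

*Step 1: a semidefinite program.* On noncommutative polynomials in $H,E_1,\dots,E_m$, use the semi-inner product $\langle g_1,g_2\rangle=\lim\mathrm{tr}(Zg_1'g_2)$, and pass to the associated Hilbert space. Left multiplication defines a self-adjoint contraction $\mathbf H$ and orthogonal projections $\mathbf E_c$ that sum to the identity.

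Choose $\lambda_c\ge0$ to minimize $\sum_c\lambda_c$ subject to
$$\mathbf A=\tfrac56+\sum_c\lambda_c\mathbf E_c-\mathbf H\succeq0 .$$
This has the form of the maximum cut relaxation of Delorme and Poljak (1993). By Lagrange duality, its value is the supremum of $\sum_l\langle g_l,(\mathbf H-5/6)g_l\rangle$ over finite families of polynomials with $\bar q_c=\sum_l\|\mathbf E_cg_l\|^2\le1$ for every $c$. Slater's condition holds at zero. So the duality gap
$$\sum_l\langle g_l,\mathbf Ag_l\rangle+\sum_c\lambda_c(1-\bar q_c)$$
can be made arbitrarily small.

Write $\lambda_i$ for the value of $\lambda$ on the cell containing $i$, and let $A=5/6+\mathrm{diag}(\lambda_i)-H$. Form $X=(d/m)^{1/2}[g_1Z^{1/2},g_2Z^{1/2},\dots]$, letting the family improve slowly with $k$ and rescaling by $1-o(1)$. Its rows $X_i$ then have three properties:

- the cell means of $|X_i|^2$ are at most one;
- these means tend to one on cells with $\lambda_c>0$;
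- $\|AX\|_F^2=o(d)$.

*Step 2: construction of $\Phi$.* Let $u_i=\sum_jK_{ij}|X_j|^2$. Let $\bar q$ be the $L$-periodic step function of the cell means. Since $K$ is Lipschitz, $u_i=(K*\bar q)(i/k)+o_*(1)$. Also $u_i\le1$ for large $m$, because $\int_{-L/2}^{L/2}K<1$. By the Cauchy–Schwarz inequality, $|(HX)_i|\le u_i^{1/2}\le1$.

All but $o(d)$ rows have $|(AX)_i|=o(1)$ uniformly. The other rows contribute $o(d)$ to $\|X\|_F^2$, and we replace them by zero. This changes each row of $HX$ by $o(1)$, since the rows of $H$ have norm $O(d^{-1/2})$. Every nonzero row now satisfies
$$(5/6+\lambda_i)X_i=(HX)_i+o(1).\tag{A.2}$$

A cell with $\lambda_c>0$ contains a site $j$ with $|X_j|\ge1-o(1)$. At that site $5/6+\lambda_c\le(1+u_j)/2+o(1)$, that is,
$$6\lambda_c\le1-3(1-u_j)+o(1).$$
Hence $6\lambda_c\le1$. Define
$$\Phi_i=\max_j\,6\lambda_j(1+\bar x_{ij}/8)^{-\beta}.$$
The triangle inequality gives (a).

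Since $\Phi/6\ge\lambda$, we have $\mathbf H-\Phi/6\preceq5/6$. Polynomial approximation then gives $\mathrm{tr}\{ZE_cg(H-\Phi/6)E_c\}\to0$ for every continuous $g$ vanishing on $(-\infty,5/6]$. This proves (c).

By Lemma 4(ii), and because $0\le\bar q\le1$,
$$(1+v/8)^\beta(K*\bar q)(x\pm v)\ge0.85-2.5\{1-(K*\bar q)(x)\}.$$
Apply this with $x=j/k$ at the sites $j$ found above. It gives, for every $i$,
$$u_i\ge0.85\,\Phi_i-o_*(1).\tag{A.3}$$

*Step 3: the opposite sign.* By (A.2) we can put $V_i=\{5/6-o(1)\}X_i$ with $|V_i|\le1$. Let $Q=VV'$ and $q_i=Q_{ii}$. Then (A.2) also gives $\sum_jH_{ij}Q_{ij}\ge5q_i/6-o(1)$.

For $y\in\mathbb R^d$ put $z_i=|y_i|$. As $|Q_{ij}|\le1$,
$$H_{ij}(Q_{ij}z_iz_j-y_iy_j)\le K_{ij}|Q_{ij}z_iz_j-y_iy_j|=K_{ij}(z_iz_j-Q_{ij}y_iy_j).$$
Summing over $i$ and $j$,
$$y'(I+H)y\ge|y|^2-\sum_{i,j}(K_{ij}-H_{ij}Q_{ij})z_iz_j+\sum_{i,j}K_{ij}Q_{ij}y_iy_j .$$

An even, convex, decreasing summable sequence is positive definite. So Lemma 4(i) gives $(K_{ij})\succeq-0.273-o_*(1)$. By the Schur product theorem, the last sum is at least $-\{0.273+o_*(1)\}\sum_iq_iz_i^2$.

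In the middle sum write $2z_iz_j=z_i^2+z_j^2-(z_i-z_j)^2$, and use $K_{ij}-H_{ij}Q_{ij}\ge K_{ij}(1-\sqrt{q_iq_j})$. Since $5/6-0.273>0.56$,
$$y'(I+H)y\ge\frac12\sum_{i,j}K_{ij}\big\{0.56(q_iz_i^2+q_jz_j^2)+(1-\sqrt{q_iq_j})(z_i-z_j)^2\big\}-o_*(1)|y|^2 .$$

We claim that the expression in braces is at least $0.34(q_jz_i^2+q_iz_j^2)$. Put $v=\sqrt{q_iq_j}$ and $s=q_i+q_j\le1+v^2$. The difference is a quadratic form in $(z_i,z_j)$ with nonnegative trace and determinant
$$0.22(1-v)s+0.81v^2-0.1904s^2 .$$
This is concave in $s$ and nonnegative at $s=0$. At $s=1+v^2$ it is at least
$$0.0296-0.22v+0.6492v^2-0.4104v^3 .$$
For $v\le1/2$ this is at least $0.0296-0.22v+0.444v^2>0$. For $1/2\le v\le1$ the last three terms already have a positive sum. The claim follows.

Thus $I+H\succeq0.34\,(25/36)\,\mathrm{diag}(u_i)-o_*(1)$. Now (A.3) gives (b), since $0.34\times(25/36)\times0.85>1/5$.

*Step 4: finitely many moments suffice.* The set of limits of moment sequences is compact and metrizable in the product topology. By Steps 1–3, each limit has a ball around it on which its $\Phi$ satisfies (a)–(c) for all large $k$.

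Cover the set by finitely many of the concentric balls of half the radius. For large $k$, every actual moment sequence lies in one of them. The rule selects a ball whose center is within three quarters of its radius from the supplied moments. Finitely many moments, known to a fixed accuracy, determine the distances well enough to ensure that the true sequence lies in the selected ball. □

**Proof of Proposition 1.** Here $o(1)$ denotes a term that is overwhelmingly below any fixed positive number. We prove the bounds with $C\epsilon$ in place of $\epsilon$, where $C$ depends only on $\beta$.

Let $P$ project onto the span of the vectors $E_cy$, where $y$ is an eigenvector of $\Delta$ or $B$ whose eigenvalue exceeds $d^{-1/4}$ in modulus. As $\|D\|_F=O(1)$, the rank of $P$ is $O(\sqrt d)$. It commutes with every $E_c$, and $\Delta$ and $B$ differ from their compressions by $o(1)$. Choose $\eta$ so that $N$ changes each transform of $Y$ by at most $\epsilon$.

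Since $\pm B\preceq bP+o(1)$, part (i) follows from Lemma 2(i), with $G$ close to $b$, and Lemma 3(iii).

For (ii), note that $f_0(J_t)$ is norm continuous in $t$. So there is a continuous $\varphi:\mathbb R\to[0,1]$, vanishing near $[-1,1]$, such that $f_0$ tolerates $G_\pm(t)=b\{1-\varphi(t)/16\}$ at level $r+\epsilon$. Choose $\psi$ with $\psi(t+1/t)=1$ on the support of $\varphi$. Then $\varphi\le C_\epsilon\bar\psi$.

*The moments are estimable.* For small $\eta$, Weyl's inequality and $\|W+N\|\le2+2\eta$ bound the rank of $Z$ by $\|\Delta\|_F^2/\eta^2=O(1)$. In a moment estimate, replace the $B_l$ by $B$ one at a time. Each replacement produces boundedly many terms $y_1'(\Xi_l+N_l)y_2$. The vectors $y_1,y_2$ are overwhelmingly bounded and are independent of $(\Xi_l,N_l)$, so each term is $o(1)$. Lemma 5 therefore applies to $H=B/b$ and to $-H$.

*Consequence of (c).* Let $\Psi=\chi_0\varphi(\Delta)\chi_0$, and let $\Pi$ be the projection in (c) for $H$ and $\Phi_+$. Up to $o(1)$, the matrix $H-\Phi_+/6$ commutes with $P$ and is nonpositive on the kernel of $P$. Hence $\|(I-P)\Pi\|=o(1)$. By Lemma 3(ii),
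$$\|\Psi^{1/2}\Pi\|^2\le C_\epsilon\big\{\|Z^{1/2}\chi_0\Pi\|^2+\|Z-\psi(\Delta+W)\|\big\}+o(1).$$
The right side is at most $\epsilon^2$ if $\epsilon_1$ and $\eta$ are small in terms of $\epsilon$ and $\beta$. Then $\Psi\preceq I-\Pi+3\epsilon$.

The matrix $I-H+\Phi_+/6$ is positive semidefinite, and is at least $1/6-\epsilon_1$ on the kernel of $\Pi$. Together with (b) applied to $-H$, this gives
$$I-H+\Phi_+/6\succeq\Psi/6-C\epsilon,\qquad I-H\succeq\Phi_-/5-\epsilon.\tag{A.4}$$

*Localization.* Let $R=\Delta-\sum_l\chi_l\Delta\chi_l$. As in the IMS localization formula (Cycon, Froese, Kirsch and Simon, 1987),
$$R_{ij}=\tfrac12\Delta_{ij}\sum_l(\chi_{l,i}-\chi_{l,j})^2 .$$
Since $\chi_+^2+\chi_-^2\preceq0.42$, the sum over $l$ is at most $0.58^{-1}$ times the sum over $l=\pm$. By (a),
$$|\chi_{\pm,i}-\chi_{\pm,j}|\le\chi_{\pm,i}\{(1+\bar x_{ij}/8)^{\beta/2}-1\}.$$
Bounding absolute row sums by Lemma 4(iii), we obtain for large $m$
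$$\pm R\preceq0.03\,b(\chi_+^2+\chi_-^2)+\epsilon .$$

*Conclusion.* We have
$$r+\hat D-D=\sum_l\chi_l\{r+f_l(Y)-\Delta\}\chi_l-R-B.$$
By Lemmas 2 and 3(iii), this is at least $bP\mathcal MP-C\epsilon$, where
$$\mathcal M=I-H-\Psi/16+0.30\chi_+^2-0.59\chi_-^2 .$$
Since $0.30\times0.21>1/16$ and $0.59\times0.21<1/8$,
$$\mathcal M\succeq\tfrac38\big(I-H+\Phi_+/6-\Psi/6\big)+\tfrac58\big(I-H-\Phi_-/5\big)\succeq-C\epsilon$$
by (A.4). Exchanging the signs gives the same bound for $r-(\hat D-D)$. □

**Proof of Theorem 2 and of the upper bound in Theorem 3.** Fix $\epsilon$ and take $\eta\le\epsilon$ from Proposition 1. Choose $\delta$ small, then $\kappa$ small, then $L$ large, and finally $m$ and $\ell$.

Let $\mathcal A_h$ denote Hadamard multiplication by $(1-|i-j|/h)_+$. It is the average of the block diagonal compressions over the $h$ partitions into intervals of length $h$. The tapering operator is $T_h=2\mathcal A_{2h}-\mathcal A_h$. Put
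$$D=(\Sigma-T_h\Sigma)/\tau,\qquad N_0=(T_h\Sigma-\hat\Sigma_0)/\tau .$$
By (3.1), $D$ satisfies (5.1) on every window, and $\|D\|=O(1)$.

The usual bound for a sample covariance, applied to every interval of length $2h$, gives $\|N_0\|\le C(\kappa/\delta)^{1/2}\le\eta/2$ outside an event of probability $C(p+d)e^{-ck}$. Moreover $N_0$ is supported where $w(x_{ij})=1$.

Condition on a pilot sample outside that event. Step 2 is then well defined, and the modified observations are independent normal vectors with covariance $\nu_1+\tau(D+N_0)$. Apply Lemma 3(iv) in each group.

In the main group, the Gaussian part has variance row sums tending to $(1-2\delta)^{-1}a\int_{-L/2}^{L/2}w^2$. This is arbitrarily close to one for small $\delta$ and large $L$. Absorbing the normalization, the coupling error and $N_0$ into $N$ gives the model (5.2).

Let $\rho=\bar r$ or $\rho=r$, according to the theorem. Proposition 1 and a union bound over windows give $\|\bar D-\mathcal A_dD\|\le\rho+\epsilon$, outside an event of probability $C(p+d)e^{-ck}$. Also
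$$\|\mathcal A_dD-D\|\le2a\int_\kappa^\infty x^{-\beta}\min(1,x/L)\,dx+o(1)\le\epsilon$$
for large $L$. The loss is therefore at most $(\rho+3\epsilon)\tau$ outside these events, and it is always at most $3\nu$.

By Assumption 1 the exceptional probability is $o(\tau^2)$. Since $\tau/\tau_n\to1$ and $\epsilon$ is arbitrary, the upper bounds follow. □

**The prior for Theorem 1.** Fix $t\in(0,1)$ and integers $\ell\ge2$ and $m\ge3$, unrelated to those of Section 5. Let $L=m\ell$, $k=\lceil k_n\rceil$ and $v=(w-\ell^{-\beta})_+$. Note that $d=Lk=o(n)$. Put
$$V_{ij}=\frac{v(x_{ij})}{\{\sum_jv(x_{ij})^2\}^{1/2}},\qquad\Omega=V\circ V,\qquad\omega=\sum_jV_{ij}.$$

For $\theta=\pm t$ and $\xi\in\{\pm1\}^d$, let $A_\xi=\theta n^{-1/2}V\circ\xi\xi'$. Let $P_{\theta,\xi}$ be the law of $n$ independent $N(0,(I-A_\xi)^{-1})$ vectors. Let $P_\theta$ be its average over uniform $\xi$, and let $P_0$ be the law with covariance $I$.

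With $S$ the second moment matrix, define
$$Y=\sqrt n\,V\circ(S-I),\qquad\Theta_\theta=1+t^2-\theta Y .$$
Let $Q_\theta$ be the posterior mean of $\xi\xi'$ under $P_\theta$.

**Lemma A1.** *$P_0$ is contiguous to $P_\theta$, and $\|Q_\theta-\Theta_\theta^{-1}\|_F=o_P(\sqrt d)$ under $P_0$.*

*Proof.* Let $\mathcal L_\xi$ and $\mathcal L$ be the likelihood ratios of $P_{\theta,\xi}$ and $P_\theta$ to $P_0$. Write
$$\bar A_\xi=A_\xi(I-A_\xi)^{-1}=\bar A\circ\xi\xi'.$$
The matrix $\bar A$ is circulant, and $\sqrt n\bar A_{ij}=\theta V_{ij}+o(d^{-1/2})$ uniformly. The entries of $\bar A^2$ are $O(1/n)$.

For independent uniform $\xi,\tilde\xi$, put $\zeta=\xi\circ\tilde\xi$ and $u=\sum_i\zeta_i$. The measure $\mathcal L_\xi\mathcal L_{\tilde\xi}\,dP_0$ is $\Lambda$ times the law of a normal sample with covariance $\Gamma=(I-A_\xi-A_{\tilde\xi})^{-1}$, where
$$\Lambda=\det(I-\bar A_\xi\bar A_{\tilde\xi})^{-n/2},\qquad\log\Lambda=\tfrac n2\zeta'(\bar A\circ\bar A)\zeta+O\{n\,\zeta'(\bar A^2\circ\bar A^2)\zeta\}.$$
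Thus $\log\Lambda-t^2\zeta'\Omega\zeta/2$ lies between two quadratic forms in $\zeta$ whose matrices have entries $o(1/d)$. By the Hanson–Wright inequality, all its exponential moments tend to one.

We have $\|\Omega\|=1$, and $\Omega$ has bounded trace norm because $v^2$ has a summable Fourier series. Let $\Omega_+$ be its positive part. For $0<s<1$, Gaussian linearization gives
$$\mathrm E\,e^{s\zeta'\Omega\zeta/2}\le\det(I-s\Omega_+)^{-1/2}=O(1).$$
So $\Lambda$ is bounded in $L^q$ for some $q>1$.

The Fourier modes of $\zeta/\sqrt d$ are asymptotically independent normal variables, and the zero mode contributes $u^2/d$ to $\zeta'\Omega\zeta$. Under the weight $\Lambda$, the variable $u/\sqrt d$ is therefore asymptotically normal with variance $1/(1-t^2)$. Hence
$$\mathrm E\Lambda=O(1),\qquad\mathrm E\Lambda u^2=O(d),\qquad\mathrm E\big[\Lambda\{(1-t^2)u^2-d\}\big]=o(d).\tag{A.5}$$

Next we compute moments of $\Theta=\Theta_\theta$ under the covariance $\Gamma$. Order symbols now refer to every $L^q$ norm in $(\xi,\tilde\xi)$.

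Write $\Gamma=I+\bar A_\xi+\bar A_{\tilde\xi}+\Xi$, where $\Xi$ collects the words in the Neumann series that contain both letters. Then $\|\Xi\|_F\le C\|A_\xi A_{\tilde\xi}\|_F=O(\sqrt d/n)$. Every entry of $\Gamma-I$ is $o(1/d)$.

The circulant matrix $\bar\Omega=\sqrt nV\circ\bar A$ has row sums $\theta+o(1)$, and $|\bar\Omega\zeta|=O(1)$. Consequently
$$(\mathrm E_\Gamma\Theta)\xi=\{1+o(1)\}\xi-\theta\,\tilde\xi\circ\bar\Omega\zeta+o(1),$$
where the last term is small in Euclidean norm. The same holds with $\xi$ and $\tilde\xi$ exchanged. Therefore
$$\xi'(\mathrm E_\Gamma\Theta)\xi=d+o(d),\qquad\xi'(\mathrm E_\Gamma\Theta)^2\tilde\xi=(1-2t^2)u+o(\sqrt d).$$

The fluctuation of $Y$ adds to $\mathrm E_\Gamma\,\xi'\Theta^2\tilde\xi$ the term
$$t^2\sum_{i,j,l}V_{ij}V_{il}(\Gamma_{ii}\Gamma_{jl}+\Gamma_{ij}\Gamma_{il})\xi_j\tilde\xi_l=t^2\xi'(V^2\circ\Gamma)\tilde\xi+O(1)=t^2u+o(\sqrt d).$$
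In the last step, $I$ contributes $u$. The matrices $\bar A_\xi$ and $\bar A_{\tilde\xi}$ contribute $o(1)u$, and $\Xi$ contributes at most $d\|\Xi\|_F=o(\sqrt d)$.

Combining these estimates with (A.5),
$$\mathrm E_0\big[\mathcal L^2\|\Theta Q_\theta-I\|_F^2\big]=\mathrm E\big[\Lambda\,\mathrm E_\Gamma\{u\,\xi'\Theta^2\tilde\xi-\xi'\Theta\xi-\tilde\xi'\Theta\tilde\xi+d\}\big]=o(d).\tag{A.6}$$

It remains to bound $\mathcal L$ from below, for which we adapt an argument of Talagrand (2003). Let $X$ be the $d\times n$ data matrix. By (A.5), $\mathrm E_0\mathcal L^2=O(1)$ and $\mathrm E_0\mathcal L^2\|Q_\theta\|_F^2=O(d)$. The Paley–Zygmund and Markov inequalities show that
$$\mathcal G=\{\mathcal L\ge1/2,\ \|Q_\theta\|_F^2\le Cd,\ \|X\|\le2\sqrt n\}$$
has $P_0$-probability bounded away from zero.

Up to a constant that does not depend on $\xi$, $\log\mathcal L_\xi=\mathrm{tr}(X'A_\xi X)/2$. For $X\in\mathcal G$, the posterior mean of $A_\xi$ has Frobenius norm $O(n^{-1/2})$. Jensen's inequality under the posterior at $X$ then gives, for every matrix $U$,
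$$\log\mathcal L(X+U)\ge-\log2-C\|U\|_F-C\|U\|_F^2 .$$
By Gaussian concentration, the distance from the data to $\mathcal G$ is $O_P(1)$. Hence $1/\mathcal L=O_P(1)$ under $P_0$, which is the asserted contiguity.

Finally, Lemma 3(i) and (iv) give $\|\Theta^{-1}\|=O_P(1)$, and (A.6) completes the proof. □

**Proof of Theorem 1.** Let
$$\mathcal H_t=\int\{(1+t^2)^2-t^2y^2\}^{-1/2}\mu_0(dy)$$
be the Hellinger affinity of $\mu_t$ and $\mu_{-t}$. Fix $0<\rho<(1+\mathcal H_t)/2$. Let $F=A_\xi/(tn^{-1/2}\omega)$. Its absolute row sums equal one, and $F\xi=\mathrm{sgn}(\theta)\xi$.

*Step 1: one cyclic window.* We show that, with $\theta=\pm t$ and $\xi$ uniform, every estimator $\hat F$ has $\|\hat F-F\|>\rho$ with probability bounded away from zero.

Suppose instead that this probability tends to zero along a subsequence. We may assume $\|\hat F\|\le2$. Near $[-2,2]$ define
$$g_\theta(y)=1+\Big(\frac{1+t^2-\theta y}{1+t^2+\theta y}\Big)^{1/2},$$
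and extend it to a bounded continuous function. Then
$$\int g_\theta\,d\mu_\theta=1+\mathcal H_t,\qquad\int g_\theta^2\,d\mu_\theta=2(1+\mathcal H_t).$$

By Lemma 3(iv), under $P_{\theta,\xi}$ we have $Y=\Delta+W+o_P(1)$, where $\Delta=\theta\,\Omega\circ\xi\xi'$ satisfies $\Delta\xi=\theta\xi$. Apply Lemma 3(ii), with the range of $P$ spanned by $\xi$ and the eigenvectors of $\Delta$ and $F$ whose eigenvalues exceed $d^{-1/4}$ in modulus. For $z=g_\theta(Y)\xi/\sqrt d$ it gives
$$|z|^2=2(1+\mathcal H_t)+o_P(1),\qquad\mathrm{sgn}(\theta)\,z'Fz=(1+\mathcal H_t)^2+o_P(1).$$
By the choice of $\rho$, there is $c_1>0$ such that $\mathrm{sgn}(\theta)\,z'\hat Fz\ge2c_1$ with probability tending to one.

This variable is bounded. Taking its conditional expectation given the data,
$$\mathrm{sgn}(\theta)\,d^{-1}\mathrm{tr}\{\hat F\,g_\theta(Y)Q_\theta\,g_\theta(Y)\}\ge c_1\tag{A.7}$$
with $P_\theta$-probability tending to one. By Lemma A1, (A.7) holds for both signs with $P_0$-probability tending to one, and $Q_\theta$ may be replaced by $\Theta_\theta^{-1}$ at a cost of $o_P(1)$. But
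$$\frac{g_\theta(y)^2}{1+t^2-\theta y}=\big\{(1+t^2-ty)^{-1/2}+(1+t^2+ty)^{-1/2}\big\}^2$$
does not depend on the sign of $\theta$. The two inequalities (A.7) therefore contradict each other.

*Step 2: one interval.* Split the circle into $m$ segments of $\ell k$ sites. Deleting one segment leaves an arc on which $A_\xi$ has no entries that wrap around.

Suppose the submatrix of $F$ on an arc could be estimated from the data on that arc within $\rho-2/m$, with probability tending to one. Apply that estimator to all $m$ arcs, pad with zeros and average. Each entry of $F$ is missing from at most two arcs, so the error would be at most $\rho$. This contradicts Step 1. The Bayes probability of success on an arc is therefore at most $1-c$ for large $n$.

*Step 3: the whole matrix.* Take $\ell$ so large that $t^2<a\int v^2$. Consider the arc submatrix of $\nu(1-\|A_\xi\|)(I-A_\xi)^{-1}$. Its eigenvalues lie in $[0,\nu]$, and its off-diagonal entries are at most
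$$t\Big(a\int v^2\Big)^{-1/2}\frac{a\tau_n}{k_n}\,w\Big(\frac{|i-j|}{k_n}\Big)\{1+o(1)\}\le M|i-j|^{-\beta}.$$
Let $\Sigma$ be block diagonal with independent copies of this matrix, completed by a block $\nu I$. Then $\Sigma\in\mathfrak F$.

By Assumption 1 the number of copies tends to infinity. Given the data, their parameters are independent, so the Bayes probability of success in all of them tends to zero.

Since $(I-A_\xi)^{-1}=I+A_\xi+O(\|A_\xi\|^2)$, every estimator has loss at least $(\rho-3/m)\nu tn^{-1/2}\omega$ with probability tending to one under this prior. Moreover
$$\frac{\nu n^{-1/2}\omega}{\tau_n}\to\frac{a^{1/2}\int v}{(\int v^2)^{1/2}},$$
and this limit tends to $a\int w=1+b$ as $\ell\to\infty$. Letting $m,\ell\to\infty$ and $\rho\uparrow(1+\mathcal H_t)/2$ gives
$$\liminf_n\mathcal R_n/\tau_n\ge t(1+b)(1+\mathcal H_t)/2 .$$
By Fatou's lemma, $\liminf_{t\uparrow1}\mathcal H_t\ge\int(4-y^2)^{-1/2}\mu_0(dy)=2/\pi$. This proves Theorem 1, and with the upper bound it proves Theorem 3. □
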